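\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{d_{\rm TV}}

\title{Random quantum marginals as signed sums of\\ independent density matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the partial trace over $\C^m$ of a Hermitian matrix on $\C^n\otimes\C^m$ with prescribed eigenvalues and Haar distributed eigenvectors. We compare it in total variation with a scalar plus a signed sum of independent random density matrices, whose weights are the eigenvalues measured from a trimmed mean. For every $\delta>0$ and every spectrum, the distance is at most $C_\delta(nm)^\delta(n/m^2+1/m)$. For $m\le n/4$ this worst-case rate, capped at one, is optimal up to arbitrarily small powers of $nm$, even if the weights are chosen freely. Thus the approximation holds for all spectra when a fixed fraction below two thirds of the qubits is kept, and fails for some spectra above two thirds. If $m^2\ge(nm)^\delta n$ and the matrix is traceless with stable rank at least $(nm)^\delta(1+n/m)$, its marginal spectrum is close in total variation to an explicit determinantal ensemble, recentred to have sum zero. These results apply to the Helstrom matrix of two states sent through a Haar random channel.
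\end{abstract}

\section{Introduction}

The reduced state of a random pure state is a Wishart matrix with fixed trace \cite{ZS}, and its spectrum is known in great detail. The difference of two such states determines how well they can be distinguished, and was studied in \cite{MZB,PPZ}. Kumar and Sai Charan \cite{KS} found the joint eigenvalue density of a weighted difference of two independent Wishart matrices and related it to this problem. One of their derivations uses the derivative principle \cite{CDKW}. It succeeds because the diagonal entries are independent, so it applies to any signed sum of independent Wishart matrices. Such sums are P\'olya ensembles \cite{FKK}, and they occur among the ergodic measures described in \cite{OV}.

The reduced matrix of a general mixed state or observable lacks this structure, since the eigenvectors are orthogonal and hence dependent. Finding its law for a prescribed global spectrum is the probabilistic form of the quantum marginal problem. An exact algorithm, integral formulas and moment formulas are available \cite{CDKW,CM,MM}, but they are difficult to use in high dimension. Asymptotic work has dealt with spectral densities and norms \cite{CN,NPPZ}, and with Gaussian approximation in Wasserstein distance \cite{MeMe}. Total variation is a stronger requirement, since it controls all statistics at once. In this distance even a Wishart matrix stops being Gaussian when its degrees of freedom fall below the cube of its size \cite{CW}. Nor can one replace the eigenvectors by Gaussian vectors entry by entry: that is possible only for blocks with $o(N)$ entries of an $N\times N$ Haar matrix \cite{JM}, which is less than one column.

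Here we show that the eigenvectors can nevertheless be treated as independent, for every spectrum, after a suitable shift of the eigenvalues. The range of validity extends past the equal bipartition and ends where the dimension kept is the square of the dimension discarded. In this range, signed sums of independent density matrices approximate every random marginal. The proof uses several established tools: the second moment method, loop equations on the unitary group \cite{CGM}, and integration by parts in the manner of Malliavin calculus \cite{Nu}. Its main step shows that, for spectra of large stable rank, the law of the marginal depends on the spectrum essentially through finitely many power sums.

Section~\ref{sec:res} states the results. Section~\ref{sec:few} treats a small number of eigenvectors, and section~\ref{sec:reg} treats spectra of large stable rank. Section~\ref{sec:all} combines the two and proves sharpness. The eigenvalue density and the difference of two states are discussed in section~\ref{sec:dens}, and section~\ref{sec:end} gives a summary. A smoothness estimate is proved in the appendix.

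\section{Marginals and sums of independent density matrices}\label{sec:res}

\subsection{Statement of the results}

Let $N=nm$. We write $\tr_E$ and $\tr_S$ for the partial traces over $\C^m$ and $\C^n$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $M^\circ$ is the traceless part of $M$. For an $N\times N$ Hermitian matrix $A$ with eigenvalues $a_1,\dots,a_N$, the marginal is
\begin{equation}
X_A=\tr_E(UAU^\dag)=\sum_{j=1}^Na_j\tr_E\psi_j\psi_j^\dag ,
\end{equation}
where $U$ is Haar distributed and $(\psi_j)$ is a uniformly random orthonormal basis. Let $\rho_1,\rho_2,\dots$ be the reduced states of \emph{independent} uniform unit vectors. Equivalently $\rho_j=W_j/\tr W_j$, with independent $n\times n$ complex Wishart matrices $W_j$ having $m$ degrees of freedom. Put
\[
\eta=\frac n{m^2}+\frac1m .
\]

\begin{theorem}\label{main}
For every $\delta>0$ there is a constant $C_\delta$ with the following property. For all $n,m$ and every Hermitian $A$ there is a real $\mu$ such that
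\begin{equation}
\TV\Big(X_A,\ \mu m\one_n+\sum_{j=1}^N(a_j-\mu)\rho_j\Big)\le C_\delta N^\delta\eta .
\end{equation}
One can take for $\mu$ the mean of the eigenvalues left after deleting the $k$ largest and the $k$ smallest, for some $k\le C_\delta N^\delta(1+n/m)$.
\end{theorem}

\begin{theorem}\label{sharp}
Let $m\le n/4$ and let $A$ be a projection of rank $\lfloor n/(2m)\rfloor$. Let the law of $Y$ be any mixture of laws of finite sums $\gamma\one_n+\sum_jb_j\rho_j$ with real $\gamma,b_j$. Then, for every $\delta>0$,
\begin{equation}
\TV(X_A,Y)\ge c_\delta N^{-\delta}\min\{1,n/m^2\},\qquad \TV(X_A,Y)\ge1-Cm^4/n^2 .
\end{equation}
\end{theorem}

For a system of qubits, $n=m^2$ means that two thirds of them are kept. The next result concerns the eigenvalues.

\begin{theorem}\label{polya}
Let $\delta>0$ and $m^2\ge N^\delta n$. Let $A\neq0$ be traceless, with stable rank $s=\|A\|_2^2/\|A\|^2\ge N^\delta(1+n/m)$. Put $W=N^{-1}\sum_ja_jW_j$. Then
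\begin{equation}\label{eq:polya}
\TV(X_A,W^\circ)\le C_\delta(\log N)^2\Big(\eta+\sqrt{\frac n{ms}}\Big).
\end{equation}
The eigenvalues of $W$ have the joint density
\begin{equation}\label{eq:jpd}
\frac1{\prod_{j=1}^nj!}\prod_{j<k}(\lambda_k-\lambda_j)\,\det\big[(-1)^{j-1}w^{(j-1)}(\lambda_k)\big]_{j,k=1}^n ,
\end{equation}
where $w$ is the density with characteristic function $\prod_j(1-ita_j/N)^{-m}$.
\end{theorem}

\subsection{Standard facts}

Constants $c,C$ may change from line to line and may depend on $\delta$. An event is \emph{overwhelming} if its complement has probability $O(N^{-D})$ for every $D$. We use the following facts.

\begin{enumerate}
\item[(a)] Haar measure on $\mathbb U(N)$ satisfies logarithmic Sobolev and Poincar\'e inequalities with constant $C/N$. In particular $\PP(|f-\E f|>t)\le2e^{-cNt^2}$ for $1$-Lipschitz $f$ \cite{Me}. The same holds for products of unit spheres of $\C^N$.
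\item[(b)] On these spaces, polynomials of bounded degree satisfy $\|f\|_{L^q}\le C_q\|f\|_{L^2}$. This follows from (a) by hypercontractivity \cite{Gr}, because the Laplacian has norm $O(N)$ on such polynomials.
\item[(c)] For $p\ge q$ and fixed $t>0$, the singular values of a $p\times q$ Ginibre matrix lie within $\sqrt q+t\sqrt p$ of $\sqrt p$, except with probability $C_te^{-c_tp}$ \cite{AS}. An upper bound $C\sqrt p$ holds in the same sense for any centred Gaussian matrix with covariance at most the identity.
\item[(d)] Suppose independent positive semidefinite $k\times k$ matrices have norm at most $R$, and their sum has mean at least $\nu\one$. Then the sum is at least $\nu\one/2$, except with probability $ke^{-\nu/(8R)}$ \cite{Tr}.
\end{enumerate}

Finally, if the law of an $N\times N$ matrix $M$, Hermitian or not, is invariant under unitary conjugation, then Schur's lemma gives
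\begin{equation}\label{eq:schur}
\E\|(\tr_EM)^\circ\|_2^2=\kappa\,\E\|M^\circ\|_2^2,\qquad \kappa=\frac{m(n^2-1)}{N^2-1}\le\frac1m .
\end{equation}

\section{Reduced states of a few orthonormal vectors}\label{sec:few}

\begin{proposition}\label{few}
For all $n,m$ and $r\le N$,
\[
\TV\big((\tr_E\psi_j\psi_j^\dag)_{j\le r},\,(\rho_j)_{j\le r}\big)\le C\Big(\frac rm+\frac{r^{5/2}}N\Big).
\]
\end{proposition}

\begin{proof}
We may assume that $r/m$ and $r^2/N$ are below a small constant. Fix $1\le j<r$ and put $V=(\psi_1,\dots,\psi_j)$. Let $\mathcal U=\one_n\otimes U'$, with $U'$ independent and Haar distributed in $\mathbb U(m)$. Multiplication by $\mathcal U$ does not change a reduced state. Let $\chi^2_V$ be the chi-square divergence of the law of $\mathcal U\psi_{j+1}$, given $V$, from the uniform law on the sphere. By the chain rule and convexity, the relative entropy of the two laws in the proposition is at most $\sum_j\E\chi_V^2$. By Pinsker's inequality it suffices to prove
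\begin{equation}\label{eq:chi}
\E\chi^2_V\le C(j/m^2+j^4/N^2).
\end{equation}

Let $\gamma_t$ be the mixture over $\mathcal U$ of the complex Gaussian laws with covariance $\one-t\,\mathcal UVV^\dag\mathcal U^\dag$, and put $T=V^\dag\mathcal UV$. For $t<1$ a Gaussian integral gives
\[
1+\chi^2(\gamma_t\|\gamma_0)=\E_{\mathcal U}\det(\one-t^2T^\dag T)^{-1}.
\]
Under $\gamma_1$ and $\gamma_0$, length and direction are independent. The squared lengths are gamma variables with parameters $N-j$ and $N$. They contribute to $1+\chi^2$ the factor $\prod_{i\le j}(N-i)/(N-j-i)\ge1+j^2/N$. Lower semicontinuity as $t\uparrow1$ yields
\begin{equation}\label{eq:second}
(1+j^2/N)(1+\E\chi_V^2)\le\E\det(\one-T^\dag T)^{-1}.
\end{equation}

Put $x=\|T\|_2^2$. By \eqref{eq:schur},
\[
\E x=m^{-1}\E\|\tr_EVV^\dag\|_2^2\le j^2/N+j/m^2 .
\]
Also $\sqrt x\le\sqrt j\,|\tr U'|/m+\|V^\dag\mathcal U^\circ V\|_2$. Given $\mathcal U$, the last term is $4$-Lipschitz in $V$ and has mean at most $Cj/\sqrt N$. Hence (a) gives
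\[
\E x^2\le C(j^2/m^4+j^4/N^2),\qquad \PP(x>1/4)\le Ce^{-cm^2/j}+Ce^{-cN}.
\]
For $x\le1/4$ the inverse determinant is at most $(1-x)^{-1}\le1+x+2x^2$. So \eqref{eq:chi} follows from \eqref{eq:second} and the Cauchy--Schwarz inequality, once we show
\begin{equation}\label{eq:neg}
\E\det(\one-T^\dag T)^{-2}\le C^j .
\end{equation}

Generate $V$ by orthonormalising independent uniform unit vectors $\phi_1,\dots,\phi_j$. By Hadamard's inequality, $\det(\one-T^\dag T)$ is at least the Gram determinant of $\phi_1,\mathcal U\phi_1,\dots,\phi_j,\mathcal U\phi_j$. This is at least $\prod_iy_i^4$, where
\[
y_i=\min_{|\alpha|^2+|\beta|^2=1}|R_i(\alpha+\beta\mathcal U)\phi_i|
\]
and $R_i$ projects away from the earlier pairs.

Let $\theta$ be the least diameter of a set of $\lceil m/2\rceil$ eigenvalues of $U'$. Any two eigenvalues $z$ with $|\alpha+\beta z|<\theta/8$ are less than $\theta/2$ apart. Therefore $R_i(\alpha+\beta\mathcal U)$ has at least $N/2-2j\ge N/4$ singular values of size at least $\theta/8$. Given $\mathcal U$ and the earlier vectors, it follows that
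\[
\PP\big(|R_i(\alpha+\beta\mathcal U)\phi_i|\le t\big)\le\min\{1,(Ct/\theta)^{N/2}\}\le(Ct/\theta)^{12}.
\]
A net of $Ct^{-3}$ pairs $(\alpha,\beta)$ gives $\PP(y_i\le t)\le Ct^9\theta^{-12}$, so the conditional mean of $y_i^{-8}$ is at most $C\theta^{-12}$. Weyl's eigenvalue density gives $\PP(\theta\le t)\le2^{m^2}t^{m^2/8}$ for $t\le1$. Thus $\E\theta^{-12j}\le C^j$, which proves \eqref{eq:neg}.
\end{proof}

\section{Spectra of large stable rank}\label{sec:reg}

In this section and the appendix, $\delta>0$ is fixed, $n\ge2$, $N$ is large, and $m^2\ge N^\delta n$. Let $\mathcal H_0$ be the space of traceless Hermitian $n\times n$ matrices, and write $\hat Z=Z\otimes\one_m$.

Fix a measurable $F_0:\mathcal H_0\to[0,1]$. Let $F$ be its convolution with the centred Gaussian law of covariance $N^{-8}\one$. Each derivative of $F$ is bounded by a power of $N$. We evaluate $F$ and $F_0$ on a Hermitian matrix by taking its traceless part. Nothing is lost, because the two matrices compared in each of Theorems~\ref{main} and~\ref{polya} have the same deterministic trace.

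\subsection{Smoothness of the marginal}

The following lemma is proved in the appendix.

\begin{lemma}\label{smooth}
Let $(\psi_j)_{j\in J}$ be a uniformly random orthonormal family, and put $X_J=\sum_{j\in J}a_j\tr_E\psi_j\psi_j^\dag$. Let $\E_J$ be the average over rotations of this family inside its span. Suppose $J$ contains disjoint sets $J_1,J_2$ of sizes $p,q\le N/2$ such that
\[
p\ge N^{\delta/2}(1+n/m),\qquad q\ge cN,\qquad |a_j-a_k|\ge g>0\quad(j\in J_1,\ k\in J_2).
\]
Then there are functions $\chi\in[0,1]$ and $\ell\in\mathcal H_0$ of the family such that $\{\chi=1\}$ is overwhelming and, for all smooth $f$ and all $Z\in\mathcal H_0$,
\[
\E_J[\chi\,\nabla f(X_J^\circ)]=\E_J[\ell\,f(X_J^\circ)],\qquad \E_J(\tr\ell Z)^2\le\frac{CNn}{pg^2}\|Z\|_2^2 .
\]
\end{lemma}

Suppose $pg^2\ge c$, and let $X'$ be a matrix unaffected by these rotations. By the lemma, shifting the argument in $\E[\chi F_0(X'+X_J)]$ by $Z$ changes it by at most $CN\|Z\|_2$. Consequently
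\begin{equation}\label{eq:desmooth}
|\E F(X'+X_J)-\E F_0(X'+X_J)|\le CN^{-2}.
\end{equation}

Fix $s$ with $N^\delta(1+n/m)\le s\le N$, and put
\[
\varepsilon=\Big(\frac{n\log N}{ms}\Big)^{1/2},\qquad\text{so that}\quad N^{-1}\le\varepsilon\le N^{-\delta/4}.
\]
Let $N/2\le d\le N$. We call a $d\times d$ Hermitian matrix $A$ \emph{regular} if $\|A\|\le20$ and $\|A^\circ\|_2^2\ge s/2$.

We allow some background randomness $\omega$. It determines a Hermitian $n\times n$ matrix $X_0$ and a $d$-dimensional subspace $\K\subset\C^N$ with projection $P$. We assume that $\K$ is uniformly distributed. Given $\omega$, let $\psi_1,\dots,\psi_d$ be a uniformly random orthonormal basis of $\K$, and set
\[
H=\sum_{j\le d}a_j\psi_j\psi_j^\dag,\qquad X(\K)=\tr_EH,\qquad u(A)=\E F(X_0+X(\K)).
\]

\begin{lemma}\label{high}
Let $A$ be regular and $L$ fixed. The indices can be split into $L$ groups, each satisfying the hypotheses of Lemma~\ref{smooth} with $pg^2\ge cs/\log N$. Let $T$ be a tensor of order $k$ on $\mathcal H_0$, depending on $\omega$ and the basis, and bounded by a power of $N$. If $T$ is unchanged by rotations within each of $k$ specified groups, then for every $D$,
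\begin{equation}\label{eq:high}
\big|\E\langle T,\nabla^kF(X_0+X(\K))\rangle\big|\le C\Big(\frac{N\varepsilon}{\sqrt n}\Big)^k\E\|T\|_2+O(N^{-D}).
\end{equation}
\end{lemma}

\begin{proof}
Order the eigenvalues decreasingly and let $a_*$ be a median. One half of the spectrum, say the upper half, contributes at least $s/4$ to $\sum_i(a_i-a_*)^2$. So $i(a_i-a_*)^2\ge cs/\log N$ for some $i\le d/2$, and then $i\ge cs/\log N$. Distribute the top $i$ indices and the lower half evenly among the groups, and the remaining indices arbitrarily. Take $g=a_i-a_*$.

Insert the cutoffs $\chi$ of the $k$ specified groups, at a cost $O(N^{-D})$, and integrate by parts once in each group. This gives $\E[F\langle T,\ell_1\otimes\dots\otimes\ell_k\rangle]$. Condition on $\omega$, the spans of these groups, and all other vectors. Then $T$ is fixed and the $\ell_i$ are independent. Their second moment operators are at most $CNn(\log N)/s=CN^2\varepsilon^2/n$. The Cauchy--Schwarz inequality gives \eqref{eq:high}.
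\end{proof}

The tensors that occur below are built from traces.

\begin{lemma}\label{tensor}
Let $T(Z_1,\dots,Z_k)=\tr(M_1\hat Z_1\cdots M_k\hat Z_k)$, where $k\ge1$ and all $\|M_l\|\le1$. Then:
\begin{enumerate}
\item[(i)] $\|T\|_2\le m\,n^{k/2}$;
\item[(ii)] $\|T\|_2\le\|M_i\|_2\|M_j\|_2\,n^{k/2-1}$ whenever $i\ne j$;
\item[(iii)] $\|T\|_2\le\|\tr_EM_1\|_2\,n^{(k-1)/2}$ if all other $M_l$ equal $\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extending $T$ to all complex matrices can only increase its norm. Up to a relabelling of indices, the extension is $\sum M_1^{x_1x_2}\otimes\dots\otimes M_k^{x_kx_1}$, where $M^{xy}$, $1\le x,y\le m$, are the $n\times n$ blocks of $M$. This gives (iii).

The squared norm of the extension is the trace of $\Lambda_1\cdots\Lambda_k$, where $\Lambda_l(Y)=\tr_S[M_l(\one\otimes Y)M_l^\dag]$. We have $\|\Lambda_l\|\le n$. The entries of $\Lambda_l$ are inner products of blocks of $M_l$, so $\|\Lambda_l\|_2\le\|M_l\|_2^2$. H\"older's inequality gives (ii). Finally, (i) follows from (ii) for $k\ge2$ and from (iii) for $k=1$.
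\end{proof}

\subsection{Dependence on a single eigenvalue}\label{sec:loop}

Let $(Z_\alpha)$ be an orthonormal basis of $\mathcal H_0$, with corresponding derivatives $\partial_\alpha$, and put $b=d^{-1}\sum_\alpha\hat Z_\alpha\partial_\alpha$. If $H$ moves with velocity $\dot H$, then $F(X_0+\tr_EH)$ changes at the rate $d\tr(\dot Hb)F$.

A \emph{word} is a product of the letters $b$, $H$ and bounded matrices determined by $\omega$. Fix one basis vector $\psi$, with eigenvalue $a$, and write
\[
\Pi=\psi\psi^\dag,\qquad\langle w\rangle=\tr(\Pi w),\qquad\tau(w)=d^{-1}\tr w,\qquad R=aP-H .
\]
A product of such traces is a differential operator whose derivatives act on $F$ only. We write $\equiv$ when two operators, applied to $F$ at $X_0+X(\K)$, have the same expectation.

For any word $w$ and any product $\mathcal T$ of factors $\tau(\cdot)$,
\begin{align}
\langle w\rangle\mathcal T\equiv{}&\tau(Pw)\mathcal T+\sum_{w=w_1Hw_2}\tau(w_1R)\langle w_2\rangle\mathcal T\notag\\
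&+\langle bRw\rangle\mathcal T+\frac1{d^2}\sum_{\mathcal T=\tau(Hv)\mathcal T'}\langle vRw\rangle\mathcal T' .\label{eq:loop}
\end{align}
The sums run over occurrences of $H$. To prove this, let $e_{xy}$ be matrix units on $\K$. By Haar invariance and complex linearity, the derivation $H\mapsto[e_{xy},H]$, $\Pi\mapsto[e_{xy},\Pi]$ takes every smooth function to one of mean zero. Apply it to $\tr(e_{yx}w\Pi)\mathcal TF$ and sum over $x,y$, using
\[
\sum\tr(e_{yx}Me_{xy}M')=\tr(PM)\tr(PM'),\qquad\sum\tr(e_{yx}M)\tr(e_{xy}M')=\tr(PMPM').
\]
Differentiating $\Pi$ gives $[\tr(Pw)-d\langle w\rangle]\mathcal T$. Differentiating $w$, $F$ and $\mathcal T$ gives $d$ times the last three terms of \eqref{eq:loop}, respectively.

We iterate \eqref{eq:loop}, expanding $R$ each time. Call a term \emph{closed} if it has no factor $\langle\cdot\rangle$. Stop when a term is closed, or when the second line of \eqref{eq:loop} has been used $K=\lceil24/\delta\rceil$ times to produce it. The first line either closes a term or shortens the word in $\langle\cdot\rangle$, so the number of terms is bounded. Each step preserves the number of letters $b$ minus the total degree in $a$ and $H$.

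\begin{proposition}\label{grad}
For regular $A$ there are numbers $f_l=f_l(A)$ such that, in operator norm,
\begin{equation}\label{eq:grad}
\nabla u(A)=\sum_{l=0}^Kf_lA^l+O(N^{-4}),\qquad|f_l|\le Cm\,\varepsilon^{l+1}.
\end{equation}
\end{proposition}

\begin{proof}
By unitary invariance, $\nabla u(A)$ is diagonal in an eigenbasis of $A$. Its entry at $a$ is $d\,\E\langle b\rangle F$. Expand $\langle b\rangle$ as above. A term containing $a^l$ has at least $l+1$ letters $b$. Every term has at most $K+1$ letters $b$ and at most $K$ letters $H$.

Take $L=2K+2$ groups in Lemma~\ref{high}, and write each $H$ as the sum of its parts in these groups. Each resulting term, including $\Pi$ if present, involves at most $K+1$ groups. The other groups are available for \eqref{eq:high}.

By Lemma~\ref{tensor}(i), a factor $\tau(\cdot)$ with $k\ge1$ letters $b$ has tensor norm at most $Cn^{-1}(\sqrt n/d)^k$. A factor without $b$ is bounded. So a closed term with $k$ letters $b$ contributes at most $Cd\,\varepsilon^k/n\le Cm\varepsilon^k$. Apart from its power of $a$, it does not depend on the choice of $\psi$. Collecting these terms defines the $f_l$. In a term that is not closed, each use of the second line of \eqref{eq:loop} gains a factor $\varepsilon$ or $d^{-2}\le\varepsilon$. Its contribution is at most $CN^2\varepsilon^K\le CN^{-4}$.
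\end{proof}

\subsection{Removing orthogonality}

For the rest of this section assume
\begin{equation}\label{eq:norm}
\tr A=0,\qquad\|A\|\le1,\qquad\tr A^2=s .
\end{equation}
Given $\omega$, let $\phi_1,\dots,\phi_d$ be independent uniform unit vectors in $\K$. Put $\Pi_j=\phi_j\phi_j^\dag$ and $Y(\K)=\sum_ja_j\tr_E\Pi_j$.

\begin{proposition}\label{orth}
Under \eqref{eq:norm}, $|\E F(X_0+X(\K))-\E F(X_0+Y(\K))|\le C\eta(\log N)^2$.
\end{proposition}

\begin{proof}
Let $\Gamma=\one+\Delta$ be the Gram matrix of the $\phi_j$. It is independent of $\omega$, and $\Delta$ has zero diagonal. Put
\[
A_t=(\one+t\Delta)^{1/2}A(\one+t\Delta)^{1/2},\qquad0\le t\le1,
\]
with $A$ taken diagonal. By polar decomposition, $\E F(X_0+Y(\K))=\E u(A_1)$. The bound $\|\Gamma\|\le9$ is overwhelming by (c).

We expand $\tr A_t^k=\tr(A+tA\Delta)^k$. Terms with exactly one $\Delta$ vanish, so in particular $\tr A_t=0$. Write $\Pi_j=P/d+\tilde\Pi_j$. The $\tilde\Pi_j$ are independent and centred, so multilinear expressions in different sets of them are orthogonal in $L^2$.

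A term with two factors $\Delta$ has the form
\begin{equation}\label{eq:pair}
\sum_{i\ne j}a_i^pa_j^q\tr\Pi_i\Pi_j=\frac{\tr A^p\tr A^q-\tr A^{p+q}}d+O_{L^2}(s/d),\qquad p+q=k .
\end{equation}
It is $O_{L^2}(s/d)$ for $k\le3$, since then $p=1$ or $q=1$. For larger $k$ it is $O_{L^2}(s^2/d)$.

For $k=3$, the term with three factors $\Delta$ is
\[
\sum_{i,j,l\ \rm distinct}a_ia_ja_l\tr\tilde\Pi_i\tilde\Pi_j\tilde\Pi_l-\frac3d\sum_{i\ne j}a_ia_j(a_i+a_j)\tr\tilde\Pi_i\tilde\Pi_j+\frac{2\tr A^3}{d^2}.
\]
The two random traces have $L^2$ norms $O(d^{-3/2})$ and $O(d^{-1})$, so this is $O_{L^2}(s/d)$.

For $k\ge4$, a cyclic word with at least three factors $\Delta$ contains two disjoint copies of $A\Delta A$. When $\|\Gamma\|\le9$, its trace is at most $C\|A\Delta A\|_2^2$ in modulus, and $\E\|A\Delta A\|_2^2\le s^2/d$.

By \eqref{eq:pair} and (b), the event $\mathcal G$ that $\|\Gamma\|\le9$ and $\tr A_t^2\ge0.9s$ for all $t$ is overwhelming. On $\mathcal G$ all $A_t$ are regular and $\|\dot A_t\|\le C(1-t)^{-1/2}$. We have shown that
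\[
\E\,1_{\mathcal G}\Big|\frac{\rm d}{{\rm d}t}\tr A_t^k\Big|\le\begin{cases}Cs/N,&k=2,3,\\ Cs^2/N,&4\le k\le K+1.\end{cases}
\]
Integrating \eqref{eq:grad} along the path gives
\[
|\E u(A_1)-u(A)|\le C\Big(m\varepsilon^2\frac sN+m\varepsilon^4\frac{s^2}N+N^{-3}\Big)\le C\Big(\frac{\log N}m+\frac{n(\log N)^2}{m^2}\Big).\qedhere
\]
\end{proof}

The term $n/m^2$ thus comes from the fourth power sum, and the stable rank cancels from it. The proof also shows that $\sum_ia_i\Pi_i$, as a matrix on $\K$, is regular on an overwhelming event. This remains true when one summand is omitted.

\subsection{Moving the subspace}

\begin{proposition}\label{move}
Assume \eqref{eq:norm} and $r=N-d\ge n/m$. Let $\K'$ be a uniformly random $d$-dimensional subspace independent of $\omega$. Then
\[
|\E F(X_0+Y(\K))-\E F(X_0+Y(\K'))|\le C\frac rm\log N .
\]
\end{proposition}

\begin{proof}
Include $\K'$ in $\omega$. Rotation through the principal angles gives $\K'=e^\Omega\K$, where $\Omega$ is skew-Hermitian, of rank at most $2r$ and norm at most $\pi/2$. This construction commutes with unitary conjugation. Hence $\K_t=e^{t\Omega}\K$ is uniformly distributed, and the joint law of $\Omega$, $\K_t$ and the vectors $e^{t\Omega}\phi_j$ is unitarily invariant.

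Fix $t$, and let $P$ and $\Pi_j$ now denote the rotated projections. Then
\[
\frac{\rm d}{{\rm d}t}\E F(X_0+Y(\K_t))=d\sum_ja_j\,\E\tr(\Pi_j[b,\Omega])F .
\]
For each $j$, condition on the other vectors and apply the expansion of section~\ref{sec:loop} with $H=a_j\Pi_j$. The terms with only one letter $b$ sum to $\tau(P[b,\Omega])$. This does not depend on $j$, so it cancels because $\sum_ja_j=0$.

Every other term has $k\ge2$ letters $b$ and carries a factor $a_j^{k-1}$. Its tensor depends only on $\omega$ and $\Pi_j$. We may therefore use \eqref{eq:high} for the matrix $\sum_{i\ne j}a_i\Pi_i$, conditionally on its spectrum. The terms that are not closed contribute $O(N^{-3})$ in total.

In a closed term, consider the trace containing $\Omega$. It contains $k'\ge1$ letters $b$, because \eqref{eq:loop} never separates $\Omega$ from its neighbouring $b$. Write it as in Lemma~\ref{tensor}, with $\Omega$ a factor of $M_1$. Then $M_1$ has a unitarily invariant law, bounded norm and rank at most $2r$. So \eqref{eq:schur} gives
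\[
\E\|\tr_EM_1\|_2^2\le C(r^2/n+r/m)\le Cr^2/n .
\]
After the powers of $a_j$ are taken out, each other $M_l$ is $\one$, $\Pi_j$ or $P=\one-(\one-P)$. Expand the last of these. If only identities remain, use Lemma~\ref{tensor}(iii). Otherwise a second matrix has Hilbert--Schmidt norm at most $\sqrt r$, and we use (ii). Either way the mean tensor norm is at most $C(r/n)n^{k'/2}$.

Bound the other traces by (i). By \eqref{eq:high}, the closed term contributes at most $Ca_j^2\varepsilon^2r/n+O(N^{-4})$ to the derivative. Summing over $j$ gives $Cs\varepsilon^2r/n=C(r/m)\log N$.
\end{proof}

\section{Arbitrary spectra}\label{sec:all}

\subsection{Proof of Theorem~\ref{main}}

The case $n=1$ is an identity. Since $\delta$ is arbitrary, it suffices to prove the bound $CN^{5\delta}\eta$. We may assume that $N$ is large and $N^{5\delta}\eta\le1$. Then section~\ref{sec:reg} applies.

Order the eigenvalues decreasingly and put
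\[
r_0=\lceil N^{2\delta}(1+n/m)\rceil,\qquad I=\lceil40/\delta\rceil,\qquad w_i=a_{ir_0+1}-a_{N-ir_0}\quad(1\le i\le I+1).
\]
For $r\le2(I+1)r_0$ we have $r/m\le CN^{2\delta}\eta$, so $r=o(N)$. Since $n/m\le\sqrt n$, we also have $r^{3/2}/n\le CN^{3\delta}$. The error in Proposition~\ref{few} is therefore at most $CN^{5\delta}\eta$. If $w_1=0$, then $A-a_{r_0+1}\one$ has rank at most $2r_0$, and that proposition finishes the proof. Otherwise there are two cases.

\emph{Case 1: $w_{i+1}\ge2N^{-\delta/2}w_i>0$ for some $i\le I$.} Set aside the $ir_0$ largest and the $ir_0$ smallest eigenvalues, and let $\mu$ be the mean of the others. After a shift and a scaling, $\mu=0$ and $w_i=1$. The remaining eigenvalues form a matrix $A'$ satisfying \eqref{eq:norm}, with
\[
s\ge r_0w_{i+1}^2/2\ge N^\delta(1+n/m).
\]
Let $X_0$ be the contribution of the $r=2ir_0$ eigenvectors set aside, and let $\K$ be their orthogonal complement. Write $\approx$ when the expectations of $F$ differ by at most $CN^{5\delta}\eta$. Propositions~\ref{orth} and~\ref{move}, applied to $A'$, give
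\[
X_A=X_0+X(\K)\approx X_0+Y(\K)\approx X_0+Y(\K')\approx X_0+X(\K').
\]
Now $X(\K')$ is independent of $X_0$ and has the law of $X_{A'\oplus0}$. Proposition~\ref{orth}, with the subspace $\C^N$, replaces it by $\sum_ja'_j\rho_j$. Proposition~\ref{few} then replaces the reduced states in $X_0$ by independent ones. At both ends of this chain the part coming from $A'$ is regular on an overwhelming event. So \eqref{eq:desmooth} lets us replace $F$ by $F_0$.

\emph{Case 2: there is no such $i$.} Then $w_{I+1}\le N^{-10}w_1$. Set aside $(I+1)r_0$ eigenvalues at each end, and let $\mu$ be the mean of the others. Normalise so that $\mu=0$ and $w_1=1$. The remaining eigenvalues have modulus at most $N^{-10}$. At one end there are $r_0$ eigenvalues of a common sign and modulus at least $1/2$. Thus \eqref{eq:desmooth} applies to $X_A$.

It also applies to $\sum_ja_j\rho_j$. Indeed, by (c), the sum of $a_j\phi_j\phi_j^\dag$ over these $r_0$ indices has, on an overwhelming event, $r_0$ eigenvalues of modulus at least $1/8$. Its other eigenvalues vanish, its law is unitarily invariant, and it is independent of the other summands.

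So it suffices to compare expectations of $F$. Deleting the small eigenvalues moves either matrix by at most $N^{-9}$ in Hilbert--Schmidt norm, and changes $F$ by at most $N^{-5}$. Proposition~\ref{few} applies to what is left.

In both cases, taking the supremum over $F_0$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{sharp}}

Let $k=\lfloor n/(2m)\rfloor\ge2$. The matrix $X=X_A$ always lies in the set $\mathcal S$ of matrices of trace $k$ and rank at most $km$. We construct tests that work uniformly over all sums $Y=\gamma\one+\sum_jb_j\rho_j$, and hence for all mixtures.

Suppose $\PP(Y\in\mathcal S)>0$. By analyticity, $Y$ has rank at most $km$ for every choice of the underlying unit vectors. Taking all $\rho_j$ equal to one pure state shows that $\gamma=0$. If more than $k$ weights were nonzero, we could take $k+1$ of the states of rank $m$ with orthogonal supports, and put the others on a line orthogonal to these. The rank would then exceed $km$. So at most $k$ weights are nonzero. Since they sum to $k$, we have $B:=\sum_jb_j^2\ge k$.

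By \eqref{eq:schur},
\[
\E\|X^\circ\|_2^2=v:=\kappa k(1-k/N),\qquad\E\|Y^\circ\|_2^2=\kappa B(1-1/N).
\]
Here $\kappa$ is of order $1/m$. Both statistics have relative standard deviation $O(1/n)$, as we now check.

For $Y$, the variables $\tr(\rho_i^\circ\rho_j^\circ)$, $i\le j$, are uncorrelated. Each has variance at most $C/N^2$. This follows from Schur's lemma for $i<j$, and for $i=j$ from the formula \cite{SC}
\[
{\rm Var}(\tr\rho_j^2)=\frac{2(n^2-1)(m^2-1)}{(N+1)^2(N+2)(N+3)} .
\]
Hence ${\rm Var}\|Y^\circ\|_2^2\le CB^2/N^2$.

For $X$, the gradient of $\|X^\circ\|_2^2$ on $\mathbb U(N)$ has norm at most $4\sqrt k\|X\|$. Realise $UAU^\dag$ as the projection on the columns of an $N\times k$ Ginibre matrix $G$. By (c), except with probability $Ce^{-cn}$, it is at most $CGG^\dag/N$ and $\|X\|\le C(n+km)/N\le C/m$. The Poincar\'e inequality gives ${\rm Var}\|X^\circ\|_2^2\le Ck/(Nm^2)\le Cv^2/n^2$.

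Put $\zeta(M)=n(\|M^\circ\|_2^2/v-1)$. By (b), $\zeta(X)$ is centred with bounded moments of every order. From $\|Y^\circ\|_2^2\ge(k/B)\|Y^\circ\|_2^2$ we get
\[
\zeta(Y)\ge\vartheta+\zeta',\qquad\vartheta=\frac{n(k-1)}{N-k}\ge\frac{cn}{m^2},
\]
where $\zeta'$ is also centred with bounded moments.

The test $1_{\mathcal S}1_{\{\zeta\le\vartheta/2\}}$ and Chebyshev's inequality give the second bound of the theorem. For the first, use $1_{\mathcal S}h(\zeta)$, where $h$ decreases linearly from $1$ to $0$ on $[-R,R]$ and is constant outside. The difference of expectations is at least $\min\{1,\vartheta\}/(2R)-C_qR^{-q}$ for every $q$ and $R\ge2$. Take $q>1+1/\delta$ and $R=C_\delta N^\delta$.\qed

\section{Eigenvalue density and the difference of two states}\label{sec:dens}

\begin{proof}[Proof of Theorem~\ref{polya}]
For \eqref{eq:polya} we may assume that $n\ge2$, $N$ is large and $\|A\|=1$. Take $\K=\C^N$ and $X_0=0$. Proposition~\ref{orth} replaces $X_A$ by $\sum_ja_j\rho_j$.

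Write $W_j/N=(1+\Theta_j)\rho_j$. The $\Theta_j$ are independent, centred, of variance $1/N$, and independent of the unit vectors. With $\Theta={\rm diag}(\Theta_j)$, follow the path
\[
A_t=\Gamma^{1/2}A(\one+t\Theta)\Gamma^{1/2},\qquad0\le t\le1 .
\]
The bound $\|\Theta\|\le N^{-1/3}$ is overwhelming, and so is the regularity of the whole path.

Expand $\tr A_t^k$ for fixed $\Gamma$ with $\|\Gamma\|\le9$. A term with one $\Theta$ has the form $\sum_j\Theta_ja_jM_{jj}$ with $\|M\|\le C$, so its $L^2$ norm is at most $C\sqrt{s/N}$. When $\|\Theta\|\le1$, a term with more factors $\Theta$ is at most $C\|A\Theta\|_2^2$, which has mean $Cs/N$.

Since $u(A+x\one)=u(A)$, the gradient in \eqref{eq:grad} is traceless. Hence $|f_0|\le Cm\varepsilon^2$ as well. The path therefore costs at most
\[
Cm\varepsilon^2\sqrt{s/N}=C(\log N)\sqrt{n/(ms)} .
\]
Together with \eqref{eq:desmooth}, this proves \eqref{eq:polya}.

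The matrix $W$ is unitarily invariant, and its diagonal entries are independent with density $w$. At least $s$ of the $a_j$ are nonzero and $ms>n$, so $w$ has $n-1$ continuous derivatives. The derivative principle \cite{CDKW,KS} states that the eigenvalue density is
\[
\frac1{\prod_jj!}\prod_{j<k}(\lambda_k-\lambda_j)\prod_{j<k}(\partial_j-\partial_k)\,\mathcal D(\lambda),
\]
where $\mathcal D$ is the joint density of the diagonal. With $\mathcal D=\prod_lw(\lambda_l)$ this is \eqref{eq:jpd}.
\end{proof}

Now let $\Phi(\sigma)=\tr_E(V\sigma V^\dag)$ be the channel defined by a Haar isometry $V$ into $\C^n\otimes\C^m$. Fix two input states $\sigma_1,\sigma_2$ with prior probabilities $p_1,p_2$. The output Helstrom matrix $p_1\Phi(\sigma_1)-p_2\Phi(\sigma_2)$ has the law of $X_A$, where $A$ is $p_1\sigma_1-p_2\sigma_2$ padded with zeros. Theorem~\ref{main} therefore applies to every such pair.

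Two special cases lead to the ensembles of \cite{KS}. For pure inputs, $A$ has rank at most two. By Proposition~\ref{few}, the output is within $C/m$ of a weighted difference of two independent random density matrices, for every $n$. For equally likely inputs that are maximally mixed on orthogonal $k$-dimensional subspaces, $s=2k$. Under the hypotheses of Theorem~\ref{polya}, the output is then close to a multiple of the traceless part of the difference of two Wishart matrices, each with $km$ degrees of freedom.

\section{Summary and conclusion}\label{sec:end}

A random marginal with any prescribed global spectrum is within $C_\delta N^\delta(n/m^2+1/m)$, in total variation, of a shifted signed sum of independent random density matrices. For $m\le n/4$ the worst-case rate is sharp up to arbitrarily small powers of $N$. Under the additional hypotheses of Theorem~\ref{polya}, questions about the spectrum reduce to the P\'olya ensemble \eqref{eq:jpd}.

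We have not determined whether the factor $N^\delta$ can be removed, nor the best rate for $m>n/4$ when the weights are free. Real matrices and the joint law of several marginals are also not treated here.

\appendix
\section{Proof of Lemma~\ref{smooth}}

Let $Q_1,Q_2$ be the projections on the vectors indexed by $J_1,J_2$. Define an operator on $\mathcal H_0$ by
\[
\mathcal CM=\tr_E(Q_2\hat MQ_1+Q_1\hat MQ_2),\qquad\text{so that}\quad\tr(M\,\mathcal CM)=2\|Q_2\hat MQ_1\|_2^2 .
\]
We first show that the following bounds are overwhelming:
\begin{equation}\label{eq:good}
\mathcal C\ge\frac{cp}n,\qquad\|\tr_EQ_1\|\le\frac{Cp}n,\qquad\|\tr_SQ_1\|\le C\Big(\frac pm+\frac1n\Big).
\end{equation}
By (c), $Q_1\le CGG^\dag/N$ for an $N\times p$ Ginibre matrix $G$ spanning its range. Both partial traces of $GG^\dag$ are Wishart matrices, so (c) gives the last two bounds.

For the first bound, extend the family to a random basis. Choose complementary projections $R_1\ge Q_1$ and $R_2\ge Q_2$ on sets of $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ basis vectors. For a unit vector $M\in\mathcal H_0$, the function $\|R_2\hat MR_1\|_2$ is $2$-Lipschitz in the basis and has mean square at least $m/4$. By (a) it exceeds $\sqrt m/3$, except with probability $2e^{-cNm}$. It is also $\sqrt m$-Lipschitz in $M$. Since $Nm\ge N^\delta n^2$, a net with $C^{n^2}$ points shows that, on an overwhelming event,
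\[
\|R_2\hat MR_1\|_2^2\ge\frac m{16}\|M\|_2^2\qquad\text{for all }M\in\mathcal H_0 .
\]

Given $R_1$, the range of $Q_1$ is spanned by $p$ independent standard Gaussian vectors $z_i$ in the range of $R_1$. By (c), $Q_1\ge(c/N)\sum_iz_iz_i^\dag$. The quadratic forms $M\mapsto|R_2\hat Mz_i|^2$ are independent and have mean at least $m/16$. Viewing $z_i$ as an $n\times m$ matrix, (c) bounds their norms by $C(n+m)$ on an overwhelming event. Truncate at this level and apply (d). Since $pm/(n+m)\ge N^{\delta/2}$, the bound $\|R_2\hat MQ_1\|_2^2\ge c(p/n)\|M\|_2^2$ for all $M$ is overwhelming.

Repeat the argument with $q$ Gaussian vectors $z$ spanning the range of $Q_2$ and the forms $|Q_1\hat Mz|^2$. Their total mean is at least $cqp/n\ge cpm$. This proves \eqref{eq:good}.

Let $\chi$ be a cutoff equal to one where \eqref{eq:good} holds, and zero where one of its bounds fails by a factor of two. It can be chosen $N^{C_0}$-Lipschitz for a constant $C_0$. Redefine $\chi$ to be zero on every span for which the conditional probability of $\chi\ne1$ exceeds $N^{-2C_0}$. By Markov's inequality $\{\chi=1\}$ remains overwhelming, and now $\E_J|\nabla\chi|^2\le1$ on every span.

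Fix $Z\in\mathcal H_0$ with $\|Z\|_2=1$. On the support of $\chi$ put $M=\mathcal C^{-1}Z$, so that $\|M\|_2\le Cn/p$. Let $\xi$ be the infinitesimal rotation whose matrix in the moving basis $(\psi_j)$ has the entries
\[
\xi_{kj}=-\overline{\xi_{jk}}=\frac{\psi_k^\dag\hat M\psi_j}{a_j-a_k}\qquad(j\in J_1,\ k\in J_2),
\]
and zeros elsewhere. It moves $\sum_ja_j\psi_j\psi_j^\dag$ with velocity $Q_2\hat MQ_1+Q_1\hat MQ_2$, and hence moves $X_J$ with velocity $Z$. The identity in the lemma therefore holds with $\tr\ell Z=-{\rm div}(\chi\xi)$, which is linear in $Z$.

For a Lipschitz vector field $\xi'$ on $\mathbb U(|J|)$, written in an invariant orthonormal frame,
\begin{equation}\label{eq:div}
\E({\rm div}\,\xi')^2\le N\,\E\|\xi'\|_2^2+2\,\E\|\nabla\xi'\|_2^2 .
\end{equation}
Here $\nabla\xi'$ is the matrix of derivatives of its components. To see this, integrate by parts twice. The commutators of the frame contribute at most $\E\|{\rm ad}_{\xi'}\|_2\|\nabla\xi'\|_2$, and $\|{\rm ad}_{\xi'}\|_2^2\le2N\|\xi'\|_2^2$.

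We apply \eqref{eq:div} to $\chi\xi$. First,
\[
g^2\|\xi\|_2^2\le\tr(M\,\mathcal CM)\le Cn/p .
\]
This also controls the term containing $\nabla\chi$. Next, let $\Omega$ run over an orthonormal basis of skew-Hermitian matrices on the span. Differentiating the vectors with $M$ held fixed contributes to $g^2\|\nabla\xi\|_2^2$ at most
\[
C\sum_{j,k}\sum_\Omega|\psi_k^\dag[\hat M,\Omega]\psi_j|^2\le C\big(p\tr Q_2\hat M^2+q\tr Q_1\hat M^2\big)\le Cpm\|M\|_2^2 .
\]

The variation $\dot M=-\mathcal C^{-1}\dot{\mathcal C}M$ contributes at most $C(n/p)\sum_\Omega\|\dot{\mathcal C}M\|_2^2$. Up to signs and adjoints, $\dot{\mathcal C}M$ is the sum of the partial traces of
\[
\Omega Q_2\hat MQ_1,\qquad Q_2\Omega\hat MQ_1,\qquad Q_2\hat MQ_1\Omega,\qquad Q_2\hat M\Omega Q_1 .
\]
Parseval's identity gives, for any matrices $B,B'$,
\[
\sum_\Omega\|\tr_E(B\Omega B')\|_2^2\le\tr\big[\tr_S(BB^\dag)\,\tr_S(B'^\dag B')\big].
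\]
For each of the first three matrices this is at most $n\|\hat MQ_1\|_2^2\le Cp\|M\|_2^2$. For the fourth it is at most $m\|\tr_SQ_1\|\,\|M\|_2^2\le C(p+m/n)\|M\|_2^2$. So the variation of $M$ contributes at most $C(n+m/p)\|M\|_2^2\le Cpm\|M\|_2^2$.

Finally $pm\|M\|_2^2\le CNn/p$, and \eqref{eq:div} gives the bound on $\ell$.\qed

\end{document}
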